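# A Tight Duality Bound for Multicommodity Multiroute Flows and Cuts: Any Fixed Number of Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be an undirected graph with positive edge capacities and $k$ source–sink pairs. An $h$-route cut is a set of edges whose deletion leaves fewer than $h$ edge-disjoint paths between the two terminals of each pair. We prove that the minimum capacity of an $h$-route cut is at most $h^{O(h^2)}\log k$ times the maximum multicommodity $h$-route flow, for arbitrary sources and capacities. Consequently, for every fixed $h$, the worst-case gap between multiroute cuts and flows is $\Theta(\log k)$, as it is for classical multicommodity flows. The proof gives a deterministic $h^{O(h^2)}\log k$-approximation algorithm for the minimum $h$-route cut problem. Its running time is $h^{O(h^2)}$ times a polynomial in the input size.

## 1 Introduction

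With one commodity, the maximum flow in a network equals the minimum cut [10]. With $k$ commodities the equality fails, but in undirected networks the extent of the failure is known. Garg, Vazirani and Yannakakis [11], building on Leighton and Rao [16], showed that the worst-case ratio of minimum multicut to maximum multicommodity flow is $\Theta(\log k)$.

Multiroute flows, introduced by Kishimoto [13], model traffic that must survive link failures. An *elementary $h$-route flow* sends one unit along each of $h$ edge-disjoint paths joining a source to its sink. An *$h$-route flow* is a nonnegative combination of elementary ones that respects the capacities. An *$h$-route cut* is an edge set meeting every elementary $h$-route flow. A basic question about these objects is whether the theorem of Garg et al. extends to them [7, 4, 15, 14].

For $h=2$, Chekuri and Khanna [7] proved a polylogarithmic bound. Barman and Chawla [4] obtained the approximation ratio $O(\log^2 k)$, Chuzhoy et al. [8] obtained $O(\log^{3/2}k)$, and Guruganesh, Sanità and Swamy [12] obtained $O(\log k\log\log k)$, which also bounds the flow–cut gap. For $h=3$, Kolman and Scheideler [15] bounded the gap by $O(\log^4 k)$.

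For larger $h$, the published results restrict the instance or relax the goal. Kolman and Scheideler [14] proved the bound $O(h^52^{2h}(h+\log k)^2)$ when all commodities share a source. They left the case of multiple sources open, mentioning without proof a bound of order $\log^h k$. Uniform capacities are treated in [6, 8, 12, 14]. The bicriteria algorithms of [8] allow general capacities, but may leave more than $h-1$ disjoint paths.

**1.1 New results.** We determine the order of the gap for every fixed $h$. Let $\mathrm{Flow}$ be the maximum total value of an $h$-route flow, and let $\mathrm{Cut}$ be the minimum capacity of an $h$-route cut. In every undirected network with $k\ge2$ commodities, and for every $h\ge 2$,

$$\mathrm{Flow}/h\ \le\ \mathrm{Cut}\ \le\ h^{O(h^2)}\log k\cdot \mathrm{Flow}.$$

The classical $\Omega(\log k)$ lower bound holds for each $h$, so the dependence on $k$ is optimal. To our knowledge, for no $h\ge4$ has a polylogarithmic bound with general sources and capacities been published with a proof. In the single source case our bound improves on [14] in terms of $k$, but is worse in terms of $h$.

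The rounding algorithm also handles commodities whose terminals are vertex sets, and commodities with different thresholds up to $h$. This yields a low-diameter decomposition for higher edge connectivity, with loss $O(\log|V|)$ for fixed $h$ (Corollary 2.2).

**1.2 Comparison with previous related results.** The algorithms of [11, 4, 15, 14] grow a ball around a terminal and charge its boundary to its volume. For $h>1$ the ball remains attached to the graph, so later balls pass through it and charge the same edges again. The multilevel technique of [15, 14] limits the number of such charges, but each charge costs a logarithmic factor.

With multiple sources a ball may also contain whole commodities, which calls for recursion. For $h=2$, Guruganesh et al. [12] control this recursion by the method of Seymour [17] and Even et al. [9], which is the source of their $\log\log k$ factor. Anand [1] recently avoided a factor of the same origin for cutwidth and related problems, by not requiring each piece to pay for its own boundary.

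Our algorithm differs in two ways. First, it does not try to isolate terminals. It represents a commodity by a long sequence of nested cuts, and places a bounded-boundary set, called a *capsule*, across the middle of the sequence. Each round either separates the commodity, splits its sequence into simpler ones, or reduces the number of edges that the capsule may keep on its boundary. After $O(h^2)$ rounds nothing remains.

Second, all cuts in a round are paid for by one system of edge weights. A weight doubles when its edge is proposed for deletion, and all weights are halved $O(\log(kh))$ times. The entire round therefore costs a single logarithmic factor, however deeply the capsules are nested.

Doubling weights is a standard device [5, 2]. Our uncrossing step is a variant of those used in min–max graph partitioning by Svitkina and Tardos [18] and Bansal et al. [3].

**1.3 Preliminaries.** Graphs are undirected and may have parallel edges. Capacities are denoted by $c$, and $\delta(X)$ is the set of edges with exactly one end in $X$. We assume $h,k\ge2$. We use the relaxation

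$$\min\sum_e c(e)x(e)\quad\text{subject to}\quad x\ge0,\qquad \sum_{e\in K}x(e)\ge1\ \text{ for every elementary $h$-route flow }K. \tag{1.1}$$

It can be solved in polynomial time, since separation is a minimum cost flow problem. By LP duality its value is $\mathrm{Flow}/h$. The relaxation used in [4, 15, 14] implies these constraints, so our bounds apply to it too.

We need two known facts. The second is the duality theorem for minimum cost flows.

**Lemma 1.1 (Ball growing [11]).** *Suppose the edges have nonnegative lengths, with $\sum_e c(e)\,\mathrm{len}(e)\le\Phi$. Given at most $k$ vertices and $d>0$, one can delete in polynomial time edges of capacity $O(\Phi\log k/d)$ so that every component containing a given vertex has diameter at most $d$.*

**Lemma 1.2 ([10]).** *Suppose the lengths are nonnegative integers, and disjoint sets $A,A'$ are joined by $t$ edge-disjoint paths. Let $\Lambda$ be the least total length of $t$ such paths. One can compute in polynomial time an integer $\rho$ and a map $\pi:V\to\{0,\dots,\rho\}$, equal to $0$ on $A$ and to $\rho$ on $A'$, such that*

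$$t\rho-\sum_{uv\in E}\max\{0,\ |\pi(u)-\pi(v)|-\mathrm{len}(uv)\}=\Lambda .$$

## 2 Rounding Algorithm

We round a slightly more general input. Commodity $i$ consists of disjoint nonempty vertex sets $A_i,A_i'$ and an integer $h_i$ with $1\le h_i\le h$. The vertices in the sets $A_i$ are the *sources*, and $k\ge\sum_i|A_i|$. A vector $x\ge0$ is *feasible* if any $h_i$ edge-disjoint $A_i$–$A_i'$ paths have total $x$-length at least $1$. We may assume that $x\le1$ and that each commodity has $h_i$ such paths.

Set

$$d=|E|,\qquad \gamma=1000h^2,\qquad M_0=4d,\qquad M_j=16h^2\gamma^{\,j+2}M_{j-1},\qquad \lambda=hM_{h-1}+d .$$

Then $\lambda=h^{O(h^2)}d$. Replace each edge $e$ by a path of $\lfloor\lambda x(e)\rfloor$ *unit edges*, each of length $1$ and capacity $c(e)$. If this number is zero, keep $e$ and give it length $0$. Any $h_i$ edge-disjoint $A_i$–$A_i'$ paths now have total length at least $\lambda-d=hM_{h-1}$. The total capacity $\Phi$ of the unit edges satisfies

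$$\Phi/d\ \le\ h^{O(h^2)}\sum_e c(e)x(e). \tag{2.1}$$

From now on the algorithm only removes edges. Paths, components and $\delta(\cdot)$ refer to the current graph.

To *trim* the graph, we apply Lemma 1.1 to the sources and then discard the edges of all components without a source. Discarded edges cannot be reached from a source, so they are not included in the output. In a trimmed graph every component has diameter at most $d$.

**2.1 Chains.** A *chain of order $j$* consists of vertex sets $S_1\subseteq\dots\subseteq S_M$ and an edge set $H$. The indices are its *levels*. An edge *crosses* level $r$ if it has exactly one end in $S_r$. We require the following.

- $H$ contains every edge of the current graph that has an end in $S_M\setminus S_1$.
- The edges of $H$ crossing level $r$ are divided into a set $Q_r$ of at most $j$ *free* edges and a set of *paid* edges.
- Paid edges are unit edges, and no edge is paid at two levels.

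The sets $H$ and $Q_r$ are not updated when edges are deleted, so a chain remains a chain. It is *full* if $H$ contains all edges of the current graph. The *height* $y(v)$ of a vertex is the least $r$ with $v\in S_r$, or $M+1$ if there is none. We will repeatedly use the following consequence of the definition:

> A path in $H$ of length at most $t$ has a free edge at all but at most $t$ of the levels that it crosses.

A chain is *closed* if some set $S$ with $S_1\subseteq S\subseteq S_M$ satisfies $|H\cap\delta(S)|\le j$. A closed chain stays closed under deletions. Any subsequence of the levels forms a chain, and closing it closes the original one.

**Lemma 2.1.** *For each commodity $i$ one can find a full chain of order $h_i-1$ with $M_{h-1}$ levels, all of whose sets contain $A_i$ and avoid $A_i'$.*

*Proof.* Apply Lemma 1.2 with $t=h_i$, and let $S_r=\{v:\pi(v)<r\}$ for $1\le r\le\rho$. Declare each unit edge paid at the lowest level it crosses, and declare all other crossings free. Then $\sum_r(h_i-|Q_r|)=\Lambda\ge hM_{h-1}$. Each term is at most $h$, so at least $M_{h-1}$ terms are positive. Keep $M_{h-1}$ of those levels. □

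It suffices to close these chains. For order $0$, trimming does it.

**Lemma 2.2.** *In a trimmed graph, every chain of order $0$ with at least $4d$ levels is closed.*

*Proof.* Let $S$ be the set of vertices reachable from $S_1$ by current edges of $H$. We need only show that $S\subseteq S_M$. Each edge of $H$ changes the height by at most its length. So if $S\not\subseteq S_M$, some vertex $v$ of height $d+2$ lies in the same component as a vertex of height $1$.

Follow a path of length at most $d$ from $v$. While its heights lie in $[2,M]$, it uses edges of $H$. Hence its heights stay in $[2,2d+2]\subseteq[2,M]$, and it never reaches height $1$. This contradicts the diameter bound. □

**2.2 Phases.** The algorithm trims the graph and then runs phases $j=h-1,\dots,1$. Each phase starts and ends with a trimmed graph. Phase $j$ handles the chains of order $j$, shortened to $M_j$ levels. Within it we write

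$$m=M_{j-1},\qquad b=4hm,\qquad B=4hb,\qquad \ell_q=\gamma^{\,q-j+1}B ,$$

so that $M_j=\gamma\ell_{2j}$.

A chain is *settled* once it is closed or *replaced*. To replace it is to find chains with $m$ levels each such that:

- their orders are smaller than $j$ and sum to at most $j$;
- whenever all of them are closed, so is the original chain.

New chains of order $0$ are closed by Lemma 2.2. The others wait for their phases. The sum of the orders never increases, so a phase has at most $kh$ chains.

Sections 2.3–2.7 describe how phase $j$ settles all its chains. A chain is dropped from the phase as soon as it is settled.

**2.3 Locating the free edges.** Fix a chain of the phase. Suppose an edge $e\in H$ crosses more than $m$ levels. Keep $m$ levels at which $e$ is free, and remove $e$ from $H$. This gives a chain of order $j-1$ that replaces the original. We may therefore assume that every edge of $H$ crosses at most $m$ levels. In particular,

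$$\text{both ends of an edge of $H$ crossing level $r$ have heights in }(r-m,\ r+m]. \tag{2.2}$$

A *block* is an interval $I=[a,a']$ of levels, and its *interior* is $S_{a'}\setminus S_a$. Given $t$ vertices, we can split $I$ at their heights. Thus $I$ has a sub-block of at least $|I|/(t+1)$ levels whose interior contains none of them.

For a vertex set $X$ we use four terms.

- $X$ *owns* level $r$ if $|Q_r|=j$ and every edge of $Q_r$ has both ends in $X$.
- $X$ is *sealed* on $I$ if no edge of $\delta(X)$ has an end in the interior of $I$.
- $X$ *holds* $I$ if it is sealed on $I$ and owns all but at most $m$ levels of $I$.
- $X$ *misses* the chain if there is a block of $B$ levels of which it owns at most $d$.

All four properties survive edge deletions. Holding passes to sub-blocks, and missing passes to subsets of $X$. Disjoint sets cannot own the same level.

**Lemma 2.3 (Splitting).** *Let $|I|\ge b$, and let $V$ be partitioned into sets sealed on $I$. Then one of the parts holds $I$, or the chain can be replaced.*

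*Proof.* For a part $P$, let $\varphi_P(r)$ count the edges of $Q_r$ with both ends in $P$. Let $\mu_P$ be the $m$-th smallest of the values $\varphi_P(r)$, $r\in I$.

We claim that $\sum_P\mu_P\le j$. Otherwise some collection of at most $j+1$ parts has sum greater than $j$. Each of them has $\varphi_P(r)<\mu_P$ at fewer than $m$ levels. Since $b>(j+1)m$, some level would have more than $j$ free edges.

If $\mu_P=j$ for some $P$, then $P$ holds $I$. Otherwise choose for each $P$ a set of $m$ levels of $I$ with $\varphi_P(r)\le\mu_P$. Since $P$ is sealed, the sets $S_r\cap P$ at these levels, with the edges of $H$ inside $P$, form a chain of order $\mu_P<j$.

Suppose these chains are closed by sets $S^P$, and put $S=\bigcup_PS^P$. The set $S$ lies between the first and last sets of $I$. A current edge of $H$ joining different parts has no end in the interior of $I$ and cannot cross all of $I$, so it is not in $\delta(S)$. Hence $|H\cap\delta(S)|\le\sum_P\mu_P\le j$. □

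In every application of this lemma we continue only if some part holds the block, since otherwise the chain is settled.

The next two lemmas let us prove that a set misses a chain. In both, $(C_p)$ is a full chain of order $q$, and $D\ge8d$ is an integer.

**Lemma 2.4.** *Consider paths of length at most $4d$, each meeting both $C_p$ and $V\setminus C_{p+D}$. If no edge lies on more than two of them, there are at most $4q$ paths.*

*Proof.* Each path has a free edge at no fewer than $D/2$ of the $D$ levels $p,\dots,p+D-1$. Each level serves at most $2q$ paths. □

**Lemma 2.5 (Witnesses).** *Let the graph be trimmed. Suppose one component contains $4q+3$ vertices outside $C_{p+D}$ whose heights in a chain $(S_r)$ of the phase differ pairwise by at least $2B$. Then $C_p$ misses $(S_r)$.*

*Proof.* Set aside the lowest and the highest vertex. From each remaining vertex $v$, follow a shortest path towards the lowest one. Stop at the first vertex whose height differs from $y(v)$ by at least $B$.

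Every edge of this path has an end with height in $(y(v)-B,\,y(v)+B)$. These intervals are disjoint and lie within $[2,M_j]$. So the paths lie in $H$, and no edge is on more than two of them. There are $4q+1$ paths, and by Lemma 2.4 one of them avoids $C_p$. That path crosses $B$ consecutive levels of $(S_r)$ and has a free edge at all but $d$ of them. The set $C_p$ can own only the exceptional levels. □

**2.4 Capsules and deadlines.** A phase consists of rounds $q=2j,2j-1,\dots,j$. In round $q$ we write $\ell=\ell_q$. A *$q$-capsule* for a chain is a full chain $C_0\subseteq\dots\subseteq C_\ell$ of order $q$ with three properties.

- **(C1)** $C_\ell$ lies in one component.
- **(C2)** $C_0$ holds a block of $\ell$ levels of the chain, called the *core*.
- **(C3)** If $u\in C_p\setminus C_{p-1}$ and $v\in C_{p'}\setminus C_{p'-1}$, then $|y(u)-y(v)|\ge|p-p'|$.

Here $y$ is the height in the chain, not in the capsule. By (C2), $C_0$ is nonempty. Let $L=1+\lfloor\log_2(8kh^2)\rfloor$.

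**Invariant 2.1.** *At the start of round $q$ the graph is trimmed. Every unsettled chain $i$ has a $q$-capsule and a deadline $\tau_i\in\{1,\dots,L\}$. Whenever $\tau_{i'}\ge\tau_i$, including when $i'=i$, the largest set of the capsule of $i'$ misses chain $i$.*

**Lemma 2.6.** *Invariant 2.1 can be established for $q=2j$ without deleting edges.*

*Proof.* For each chain, apply Lemma 2.3 to the partition into components. We obtain a component $\Gamma$ that holds the block of all levels.

Choose $4q+4\le8h$ blocks of the form $[a,a+6\ell]$, separated by gaps of $\ell$ levels. They fit because $M_j=\gamma\ell$. For each of them define

$$C_p=\Gamma\cap(S_{a+4\ell+p}\setminus S_{a+2\ell-p}),\qquad 0\le p\le2\ell .$$

Every edge of $\delta(C_p)$ is in $H$ and crosses level $a+4\ell+p$ or level $a+2\ell-p$. With the free edges inherited from these two levels, the sets $C_p$ form a full chain of order $2j$. Properties (C1) and (C3) are immediate. By (2.2), $C_0$ holds $[a+2\ell+m,\ a+4\ell-m]$, which gives (C2). Call $C_{2\ell}$ a *window*. The windows of one chain are disjoint and nonempty.

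Place one token on a vertex of every window of every chain, $z\le8kh^2$ tokens in all. For chain $i$, select a window containing the fewest tokens, say $z_i\ge1$. Use its sets $C_0,\dots,C_\ell$ as the capsule, and put $\tau_i=1+\lfloor\log_2(z/z_i)\rfloor$.

If $\tau_{i'}\ge\tau_i$, then $z_{i'}<2z_i$. So the selected window of $i'$ contains at most one window of $i$ entirely. At least $4q+3$ windows of $i$ therefore have a vertex outside it. The heights of these vertices in chain $i$ differ by at least $\ell\ge2B$. Lemma 2.5 with $p=D=\ell$ finishes the proof. □

**2.5 Uncrossing.** Different capsules may overlap arbitrarily. The following lemma makes a family of sets disjoint, while putting little boundary inside any one of the original sets.

**Lemma 2.7.** *Let $w\ge0$ be edge weights, let $\beta>0$, and let $W_1,\dots,W_n$ satisfy $w(\delta(W_i))\le\beta$. In polynomial time one can find disjoint sets $X_i\subseteq W_i$ with the same union, such that for every $i$:*

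1. *$w(\delta(X_i))\le\beta$;*
2. *the edges of $\bigcup_l\delta(X_l)$ that have an end in $W_i$ weigh at most $3\beta$.*

*Proof.* We maintain disjoint sets $X_i\subseteq W_i$ satisfying the first condition. Initially they are empty.

We define an operation *restore $i$*. For $l\ne i$, let $a_l$ be the weight of the edges of $\delta(X_l)$ whose end in $X_l$ belongs to $W_i$. Let $a'_l$ be the weight of the edges between $X_l\cap W_i$ and $X_l\setminus W_i$. Then $\sum_la'_l\le w(\delta(W_i))\le\beta$. Put $J=\{l\ne i:a_l<a'_l\}$. The operation sets

$$X_i:=W_i\setminus\bigcup_{l\in J}X_l,\qquad X_l:=X_l\setminus W_i\quad(l\notin J,\ l\ne i).$$

For $l\notin J\cup\{i\}$, the boundary weight of $X_l$ falls by $a_l-a'_l\ge0$. The new $X_i$ has boundary weight at most $\beta+\sum_{l\in J}(a_l-a'_l)\le\beta$. The union of the sets loses no vertex and now contains $W_i$. In terms of the old $X_i$, the sum of all boundary weights changes by at most

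$$\beta-w(\delta(X_i))-\sum_{l\ne i}(a_l-a'_l)\ \le\ 2\beta-\Big[w(\delta(X_i))+\sum_{l\ne i}a_l\Big].$$

First restore every index once. All the sets $W_i$ are then covered, so the bracket is at least the weight in the second condition. While that condition fails for some $i$, restore $i$. Each such operation lowers the sum of boundary weights by more than $\beta$. The sum is at most $n\beta$, so at most $n$ further operations occur. □

**2.6 Weighted ball growing.** We now choose the edges deleted in round $q$. The graph stays fixed until the end of this subsection. Set

$$N=12q+6,\qquad D=\Big\lfloor\frac{\ell}{4N+4}\Big\rfloor,\qquad T=\Big\lfloor\frac{D}{100q^2}\Big\rfloor,\qquad\beta=q+\tfrac12,\qquad\kappa=3\beta T .$$

Since $q\le2h-2$ and $\ell\ge\gamma B$, we have $D\ge10hB\ge8d$ and $T\ge d$.

Edges of length $0$ have weight $1$ throughout. The initial weight $w(e)$ of a unit edge is the largest power of two not exceeding $\min\{1,\,Tc(e)/\Phi\}$. For a vertex set $K$, let $\nu(K)$ be the current weight of the unit edges with an end in $K$. We call $K$ *hot* if $\nu(K)>\kappa$ and the induced graph $G[K]$ is connected with radius at most $2d$.

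Each capsule has a *radius* $R$, initially $\ell$. Its *shell* is $C_R\setminus C_{R-4D}$. To test whether a shell contains a hot set, it suffices to examine the balls of radius $2d$ in the graph induced by the shell.

We run *generations* $g=1,\dots,L$. Chain $i$ is *active* while $g\le\tau_i$. A generation has four parts.

1. **Retreat.** For each active chain $i$ whose shell contains a hot set, decrease $R$ by $4D$. If this is its $N$-th retreat, lower its deadline to $\tau_i:=g$.
2. **Propose.** Perform the following step $T$ times.
   - For each active chain $i$, let $p\in(R-3D,\,R-2D]$ be the largest capsule level whose paid edges weigh at most $1/2$. Put $W_i=C_p$.
   - Apply Lemma 2.7 to the sets $W_i$.
   - The *bill* of the step consists of the edges of $\bigcup_i\delta(X_i)$ of weight less than $1$. Double their weights.
3. **Select.** Choose a step whose bill has least capacity. Call its bill $F_g$ and its family of disjoint sets $\mathcal X_g$.
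4. **Decay.** Halve the weights of all unit edges.

Weights remain powers of two and never exceed $1$. So $w(\delta(W_i))\le\beta$, as Lemma 2.7 requires. Each capsule retreats at most $N$ times, so always $R\ge4D$.

**Lemma 2.8.** *The level $p$ in part 2 always exists. Moreover, immediately after part 1, the capsule of every active chain satisfies*

$$\nu(C_{R-3D})\le\kappa,\quad\text{and its shell contains no hot set.} \tag{2.3}$$

*Proof.* We show by induction that $\nu(C_{R-3D})\le\kappa$ when a generation begins. Initially $\nu(V)\le T\le\kappa$. If a capsule retreats, its new set $C_R$ is contained in its old set $C_{R-3D}$. Thus (2.3) holds whether or not it retreats.

*The weight inside $C_{R-2D}$.* From each $v\in C_{R-2D}\setminus C_{R-3D}$, follow a path of length at most $d$ towards $C_0$, stopping at the first vertex outside the shell. Take a maximal family of these paths that share no vertex within the shell. They are edge-disjoint, and each ends in $C_{R-4D}$ or outside $C_R$. Applying Lemma 2.4 to the two kinds shows that there are at most $8q$ of them.

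By maximality, every such $v$ is within distance $2d$, inside the shell, of the start of one of these paths. The shell contains no hot set, so after part 1

$$\nu(C_{R-2D})\le(8q+1)\kappa .$$

*Existence of $p$.* For each level in $(R-3D,R-2D]$, take the smaller of $1/2$ and the weight of its paid edges. Let $\sigma$ be the sum of these $D$ numbers. The paid sets are disjoint, so initially $\sigma\le(8q+1)\kappa$.

In a step, the levels above $p$ already contribute $1/2$ each. The paid edges of the other levels have an end in $W_i$, so by Lemma 2.7 they gain at most $3\beta$ in total. Throughout the generation, therefore,

$$\sigma\le(8q+2)\kappa\le45q^2T<D/2 .$$

Hence some level has paid weight below $1/2$.

*The induction step.* Since $C_{R-3D}\subseteq W_i$, the value $\nu(C_{R-3D})$ also grows by at most $3\beta$ per step. It is at most $2\kappa$ before the decay and at most $\kappa$ after it. □

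**Lemma 2.9 (Cost of a round).** $\sum_gc(F_g)=O(\Phi\log(kh)/d)$.

*Proof.* Let $n\le kh$ be the number of chains. Every billed edge has an end in some $W_i$, so a generation adds at most $3\beta nT=n\kappa$ to $\nu(V)$. Because of the decay, $\nu(V)\le n\kappa$ after every generation.

Only unit edges are billed. If $w_0$ and $w_L$ are the initial and final weights, edge $e$ is billed exactly $L+\log_2(w_L(e)/w_0(e))$ times. By the choice of $w_0$,

$$\frac{w_L(e)}{w_0(e)}\le1+\frac{2\Phi\,w_L(e)}{T\,c(e)} .$$

The cheapest bill of a generation costs at most the average of its $T$ bills. The capacities of the unit edges sum to at most $\Phi$, so concavity of the logarithm gives

$$\sum_gc(F_g)\le\frac1T\sum_{e\text{ unit}}c(e)\Big(L+\log_2\Big(1+\frac{2\Phi w_L(e)}{Tc(e)}\Big)\Big)\le\frac\Phi T\big(L+\log_2(1+6\beta n)\big).$$

The claim follows from $T\ge d$. □

From here on, $\tau_i$ denotes the deadline after any lowering. The next lemma shows that lowering preserves the purpose of a deadline.

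**Lemma 2.10.** *If $g\ge\tau_i$, then every $X\in\mathcal X_g$ misses chain $i$.*

*Proof.* The set $X$ comes from a chain $i'$ active in generation $g$. Let $(C'_p)$ be its capsule, and let $R'$ be its radius after part 1 of that generation. Then $X\subseteq C'_{R'-2D}$.

If chain $i$ made fewer than $N$ retreats, its deadline is unchanged. The original deadline of $i'$ is at least $g\ge\tau_i$, so Invariant 2.1 applies.

Otherwise, let $K_1,\dots,K_N$ be hot sets that caused the retreats of $i$. They lie in distinct, disjoint shells. We claim that each $K_a$ is contained neither in $C'_{R'-3D}$ nor in $C'_{R'}\setminus C'_{R'-4D}$.

Consider the generation in which $K_a$ caused a retreat. It is no later than $g$, so $i'$ was active. Let $R''\ge R'$ be the radius of $i'$ after part 1 of that generation. If $R''=R'$, the claim follows from (2.3). Otherwise $R''\ge R'+4D$, and both sets lie in $C'_{R''-3D}$, which by (2.3) contained no hot set. This proves the claim.

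It follows that $K_a$ either has a vertex outside $C'_{R'}$, or meets both $C'_{R'-4D}$ and $V\setminus C'_{R'-3D}$. In the second case it contains a path of length at most $4d$ between those sets. By Lemma 2.4 this happens for at most $4q$ indices.

Thus at least $8q+6$ distinct shells of $i$ contain a vertex outside $C'_{R'}$. Take such a vertex from every second one. By (C1) and (C3), we obtain $4q+3$ vertices in one component whose heights in chain $i$ differ by at least $4D\ge2B$. By Lemma 2.5, $C'_{R'-2D}$ misses chain $i$, and hence so does $X$. □

Now delete $\bigcup_gF_g$ and trim the graph. A surviving boundary edge of a set in $\mathcal X_g$ had weight $1$ at the start of the selected step. Lemma 2.7 therefore gives:

- **(a)** $|\delta(X)|\le q$ for every $X\in\mathcal X_g$.
- **(b)** The family $\mathcal X_{\tau_i}$ covers the set $C_0$ of the capsule of $i$, and at most $3q+1$ of its boundary edges have an end in $C_0$.

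Replace every member $X$ of every family by the components of $G[X]$. This creates no boundary edges, so (a), (b) and Lemma 2.10 remain true.

**2.7 Update of the capsules.**

**Lemma 2.11.** *Each remaining chain $i$ can now be settled, or given a $(q-1)$-capsule contained in a member of $\mathcal X_{\tau_i}$. If $q=j$, it can be settled.*

*Proof.* **A member that holds a block.** Partition $V$ into $V\setminus C_0$ and the sets $X\cap C_0$, $X\in\mathcal X_{\tau_i}$. By (b) and (C2), all these parts are sealed on a sub-block of the core with at least $\ell/(6q+3)\ge b$ levels. By Lemma 2.3 one part holds this sub-block. It is not $V\setminus C_0$, because $C_0$ holds the sub-block too. So it is $X\cap C_0$ for some member $X$.

By (a), $X$ is sealed on a further sub-block $I$ with

$$|I|\ge\frac{\ell}{(6q+3)(2q+1)}\ge20\ell',\qquad\text{where }\ell'=\ell_{q-1}=\ell/\gamma\ge B .$$

Thus $X$ holds $I$.

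**A block held by its complement.** By Lemma 2.10, $X$ owns at most $d$ levels of some block of $B$ levels. By (a), it is sealed on a sub-block $J$ with at least $B/(2q+1)\ge b$ levels. Since $X$ cannot hold $J$, Lemma 2.3 applied to $\{X,V\setminus X\}$ shows that $V\setminus X$ holds $J$.

The blocks $I$ and $J$ share at most $2m$ levels. Remove $m$ levels from both ends of each. They are now disjoint, with $|I|\ge4\ell'$ and $|J|\ge2m$. Complementing the sets $S_r$ and reversing their order preserves all our definitions. So we may assume that $I=[a,a']$ lies below $J$.

**A cut through the boundary of $X$.** Choose $m$ levels of $I$ owned by $X$. At these levels the sets $S_r\setminus X$, with the edges of $H$ inside $V\setminus X$, form a chain of order $0$. By Lemma 2.2 it is closed by some set $U$.

Likewise, choose $m$ levels of $J$ owned by $V\setminus X$. At these levels the sets $S_r\cap X$, with the edges of $H$ inside $X$, form a chain of order $0$. Let $U'$ close it. Then

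$$S_a\setminus X\subseteq U\subseteq S_{a'}\setminus X,\qquad S_{a'}\cap X\subseteq U'\subseteq S_{M_j}\cap X .$$

Put $S=U\cup U'$ and $E^*=H\cap\delta(S)$. By the choice of $U$ and $U'$, we have $E^*\subseteq\delta(X)$. If $|E^*|\le j$, then $S$ closes the chain. By (a), this is always the case when $q=j$.

**The new capsule.** Suppose $|E^*|\ge j+1$. Take $uv\in E^*$ with $u\in X$. Neither end lies in the interior of $I$, and the edge does not cross all of $I$. The ends cannot both be in $S_a\subseteq S$, so both are outside $S_{a'}$. Hence $v\notin U$, and $u\in U'\setminus S_{a'}$.

For $0\le p\le\ell'$, put $r_p=a+2\ell'+p\le a'$ and

$$\widehat C_p=X\setminus(U'\setminus S_{r_p}).$$

No edge of $E^*$ has an end in $\widehat C_p$. So at most $q-j-1$ edges of $\delta(\widehat C_p)$ leave $X$.

Any other edge of $\delta(\widehat C_p)$ lies inside $X$ and has exactly one end in $U'\setminus S_{r_p}$. It therefore belongs to $H$. No current edge of $H$ inside $X$ leaves $U'$, so its other end is in $S_{r_p}$. Thus it crosses level $r_p$.

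Among the edges of $\delta(\widehat C_p)$, declare free those in $\delta(X)\cup Q_{r_p}$. The rest are paid at level $r_p$ of the chain. We obtain a full chain of order $(q-j-1)+j=q-1$.

Property (C1) holds because $X$ is connected. Property (C3) holds because the vertices of $\widehat C_p\setminus\widehat C_{p-1}$ have height $r_p$. Finally, $\widehat C_0$ contains $X\cap S_{r_0}$, and each of its boundary edges either is in $\delta(X)$ or is an edge of $H$ crossing $r_0$. By (2.2), $\widehat C_0$ holds $[a,a+\ell'-1]$, which is (C2). □

We keep the current deadlines. If $\tau_{i'}\ge\tau_i$, the new capsule of $i'$ lies in a member of $\mathcal X_{\tau_{i'}}$, so it misses chain $i$ by Lemma 2.10. Invariant 2.1 therefore holds for round $q-1$. After round $j$, every chain of the phase is settled.

**2.8 Putting it together.**

**Theorem 2.1.** *Let $G$ be undirected, with commodities $(A_i,A_i',h_i)$, where $h_i\le h$ and $\sum_i|A_i|\le k$. Given a feasible $x$, one can find an edge set $F$ with*

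$$c(F)\le h^{O(h^2)}\log k\cdot\sum_ec(e)x(e)$$

*such that $G-F$ has fewer than $h_i$ edge-disjoint $A_i$–$A_i'$ paths for every $i$. The algorithm is deterministic and runs in time $h^{O(h^2)}$ times a polynomial in the input size.*

*Proof.* After phase $1$, every chain is closed or has been replaced by chains of smaller order. By induction on the order, all chains are closed, including those of Lemma 2.1.

Let $F$ consist of the original edges of which some piece was deleted. Putting back the discarded edges does not change any component containing a source. So $F$ separates every commodity as required.

There are $O(h^2)$ rounds and trimmings. By Lemmas 1.1 and 2.9, each costs $O(\Phi\log(kh)/d)$, and (2.1) gives the stated bound. All steps are polynomial in the input size and in $\lambda=h^{O(h^2)}|E|$. □

**Corollary 2.1.** *In undirected networks with arbitrary sources and capacities, the minimum $h$-route cut can be approximated within $h^{O(h^2)}\log k$ in the time stated above, and*

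$$\mathrm{Flow}/h\ \le\ \mathrm{Cut}\ \le\ h^{O(h^2)}\log k\cdot\mathrm{Flow}.$$

*For every fixed $h$, the worst-case ratio $\mathrm{Cut}/\mathrm{Flow}$ is $\Theta(\log k)$.*

*Proof.* Every $h$-route cut is feasible for (1.1), which gives the left inequality. The algorithm and the right inequality follow by rounding an optimal solution of (1.1).

The lower bound on the ratio is known (see [14]), and we include the short argument. Take a classical instance with gap $\Omega(\log k)$ [11]. Replace each edge $e$ by $2h$ parallel copies of capacity $c(e)/(2h)$. The maximum $h$-route flow is at most the original maximum flow. In any $h$-route cut, the edges that lose more than $h$ copies form a classical multicut. So $\mathrm{Cut}$ is at least half the original minimum multicut. □

**Corollary 2.2.** *Let $G$ be undirected with lengths $x\ge0$, and let $\Delta>0$. There is a distribution on edge sets $F$ with*

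$$\Pr[e\in F]\le h^{O(h^2)}\log|V|\cdot x(e)/\Delta$$

*such that the following always holds. For all $t\le h$ and all disjoint $A,A'\subseteq V$, if $G-F$ has $t$ edge-disjoint $A$–$A'$ paths, then $G$ has $t$ such paths of total length less than $\Delta$.*

*Proof.* By passing to the ends of the paths, it suffices to consider $|A|,|A'|\le h$. Take as commodities all such triples $(A,A',t)$ for which $G$ lacks the required short paths. Then $x/\Delta$ is feasible and $\log k=O(h\log|V|)$.

Let $\alpha=h^{O(h^2)}\log|V|$ be the resulting factor in Theorem 2.1. For every positive $c$, and by continuity for every $c\ge0$, some valid $F$ satisfies $c(F)\le\alpha\sum_ec(e)x(e)/\Delta$. By LP duality, $\alpha x/\Delta$ dominates a convex combination of the incidence vectors of valid sets. This combination is the required distribution. □

## 3 Conclusion

For every fixed number of edge-disjoint routes, multicommodity flows and cuts in undirected networks obey the same $\Theta(\log k)$ duality as in the classical case.

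The dependence on $h$ remains open. Our factor $h^{O(h^2)}$ arises because each of $O(h^2)$ rounds shortens the chains or capsules by a factor polynomial in $h$. The known lower bound on the integrality gap in terms of $h$ is only linear [4]. We do not know whether a bound of $\mathrm{poly}(h)\log k$ holds.

Our proof also does not cover vertex-disjoint routes. An edge crossing many levels can be removed from a chain, as in Section 2.3. A vertex separating at many levels may have neighbors at all of them, so the same step is not available.
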